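# At Most Finitely Many Nontrivial Perfect Multipermutation Codes in the Ulam Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multipermutation codes in the Ulam metric protect rank-modulated flash memory against large errors in single cells. Nontrivial perfect codes are known not to exist for ordinary permutations. For multipermutations, where the size of a sphere depends on its center, Kong and Hagiwara left their existence open. We prove that there is an absolute constant $n_0$ such that no nontrivial perfect code of length at least $n_0$ exists, whatever the multiset and the radius. The constant is effective but very large. For radius one we prove nonexistence at every length. We also show that when the number of symbols and the minimum distance $d$ are fixed, all sufficiently long codes have covering radius at least $d-1$, which is best possible.

## I. Introduction

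Codes formed by rearranging a fixed sequence go back to Slepian [1]. They returned to prominence when Jiang et al. proposed *rank modulation*, which stores data in the relative charges of flash memory cells [2]. Farnoud et al. observed that a large error in one cell acts as a translocation, and accordingly studied permutation codes in the Ulam metric [3]. Farnoud and Milenkovic extended the scheme to multipermutations, in which several cells share a rank [4].

A basic question about any metric is whether it admits perfect codes, that is, codes whose spheres partition the space. The question has been studied for the Kendall-$\tau$ metric [5] and for the discrete simplex [6]. For constant-weight words in the Johnson metric, Etzion, Zhang, and Zhong recently announced a complete negative answer [7]. In the Ulam metric, Kong and Hagiwara ruled out nontrivial perfect *permutation* codes by comparing the sphere size with a Singleton-type bound [8], [9].

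Multipermutations behave differently. Kong and Hagiwara discovered that their sphere sizes vary with the center [10]. They bounded the size that a perfect single-error-correcting code would have, and listed the existence of perfect codes as an open question. The sequel [9] added a size bound for two symbols. To our knowledge, existence has remained undecided even for a single error.

This paper settles the question for all multisets and all radii, with at most finitely many exceptions. For a single error there are no exceptions. For larger radii, lengths below a very large absolute constant are not excluded. When the number of symbols is fixed, the same arguments show that long codes of minimum distance at least $3$ have covering radius exceeding half that distance by a constant factor.

Section II fixes notation. Section III treats a single error (Theorem 3). The next three sections treat three ranges of parameters: few symbols and a small radius relative to the length (Lemma 4), many rare symbols (Lemma 6), and distance proportional to the length (Prop. 8). Section VII combines them to obtain finiteness (Theorem 9) and bounds on the covering radius (Theorem 10). Section VIII concludes.

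## II. Preliminaries and Notation

We write $[n]:=\{1,\dots,n\}$ and $(n)_k:=n(n-1)\cdots(n-k+1)$. Throughout, $\mu=(\mu_1,\dots,\mu_q)$ is a tuple of positive integers with sum $n$ and largest entry $\mu_{\max}$. The set $\mathcal M(\mu)$ of *multipermutations* consists of all words in which each symbol $a\in[q]$ occurs $\mu_a$ times. The $r$-regular case of [10] is $\mu=(r,\dots,r)$.

An occurrence of a symbol is a *letter*. A *run* is a maximal block of consecutive equal letters. A word is *sorted* if each of its symbols forms one run, in any order of the symbols. A word *contains* each of its subsequences.

Let $\ell(x,y)$ be the length of a longest common subsequence of $x$ and $y$. The *Ulam distance* on $\mathcal M(\mu)$ is
$$\mathrm d_\circ(x,y):=n-\ell(x,y).$$
It is the least number of *translocations* (deletions of a letter followed by its reinsertion) that turn $x$ into $y$; compare [10]. Indeed, a translocation changes $\ell$ by at most one, and an unmatched letter of $x$ can always be moved to match an unmatched letter of $y$. All distances are at most $n-\mu_{\max}$.

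The *sphere* $S(x,t)$ is the set of words in $\mathcal M(\mu)$ within distance $t$ of $x$. Deleting $t$ letters and reinserting them one at a time gives
$$|S(x,t)|\le\binom nt (n)_t .\tag{1}$$
For $t=1$, each run of a symbol $a$ yields $n-\mu_a$ words other than $x$, and each exchange of adjacent unequal letters arises from two runs. For $q\geq 2$ this gives the following weak form of the exact formula in [10]:
$$|S(x,1)|\le 2+\sum_{a}\mu_a(n-\mu_a-1).\tag{2}$$

A *code* is a subset $C\subseteq\mathcal M(\mu)$. Whenever we speak of its minimum distance $d$, we assume $|C|\ge2$. Its *covering radius* is the least $\rho$ for which the spheres $S(c,\rho)$, $c\in C$, cover $\mathcal M(\mu)$. We use the following fact constantly.

> **(U)** A word of length at least $n-d+1$ is contained in at most one codeword.

A code is *perfect of radius $t$* if the spheres $S(c,t)$ partition $\mathcal M(\mu)$. It is *nontrivial* if $t\ge1$ and $|C|\ge2$. In that case $2t+1\le d\le n-\mu_{\max}$.

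**Example.** The words $001011$ and $110100$ are at distance $3$. Their spheres of radius $1$ cover $18$ of the $20$ words with three $0$'s and three $1$'s, missing only $011001$ and $100110$.

## III. Single-Error-Correcting Codes

In this section we assume that $C$ is a nontrivial perfect code of radius $1$ and derive a contradiction. By (U), a word of length $n-2$ lies in at most one codeword. Reversing all codewords gives another perfect code, and we use this symmetry freely. As in [6], we examine the corners of the space, which here are the sorted words.

The *rank* of a letter $a$ in a word is the number of preceding letters different from $a$. For example, the $1$'s of $0100011$ have ranks $1,4,4$. If two words agree once all $a$'s are removed, then one contains the other exactly when the same holds for their multisets of ranks.

Suppose $w$ is obtained from a multipermutation by deleting one letter $a$. It has $n-\mu_a+1$ *completions* in $\mathcal M(\mu)$, which we identify with the ranks $0,\dots,n-\mu_a$ of the inserted letter. For a run $R$, let $w-R$ denote $w$ with one letter of $R$ deleted.

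**Definition.** We call $w$ a **wall** if no codeword contains it and each symbol other than $a$ forms one run of $w$. For a run $R$ of a wall, let $X_R$ be the set of completions from which some letter of $R$ can be deleted to leave a subsequence of a codeword. At most one codeword contains $w-R$, and we denote it by $c_R$ when it exists.

**Lemma 1.** *Let $w$ be a wall. The sets $X_R$ cover all its completions, and each has at most two elements. More precisely:*

1. *If $R$ is a run of $a$ and $c_R$ exists, then $X_R$ consists of the ranks of the two letters inserted into $w-R$ to form $c_R$.*
2. *If $R$ is any other run and $|X_R|>1$, then $X_R$ consists of the two ranks on either side of one letter of $R$.*

*Proof.* A completion is not a codeword, so deleting one of its letters leaves a subsequence of a codeword. This letter cannot be the inserted one. Hence the sets $X_R$ cover all completions. Statement 1 follows by comparing multisets of ranks.

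For statement 2, write $w=\alpha b^k\beta$ with $R=b^k$. We claim that at most one letter $b$ can be deleted from $c_R$ to leave a word containing $\alpha b^{k-1}\beta$. If there were two, then some embedding of $\alpha b^{k-1}\beta$ would use the first $b$ of $c_R$, and some embedding would use the last. Then $\alpha$ would embed before the first $b$ and $\beta$ after the last, so $c_R$ would contain $w$.

All $x\in X_R$ therefore lead to the same subsequence of $c_R$. It is $w-R$ with an $a$ inserted at some rank $p$. The rank of $x$ is $p+1$ or $p$, according as the deleted $b$ precedes or follows the inserted letter. If both occur, then $R$ includes the $(p+1)$st letter of $w$ different from $a$. ∎

Now let $z\notin C$ be a sorted multipermutation, and let $c$ be the codeword at distance $1$ from it. Call a run $R$ of $z$ **free** if $c$ contains $z-R$, and **blocked** otherwise. At least one run is free.

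Any two free runs are adjacent, so there are at most two. Indeed, $c$ agrees with $z$ after either of their symbols is removed, and a run lying between them would force $c=z$.

If $A$ is blocked, then $z-A$ is a wall. In this wall $z\in X_G$ for each free run $G$, and Lemma 1 gives $X_G=\{z\}$ unless $G$ is adjacent to $A$. Counting completions gives
$$\sum_{R\ne A}\bigl(|R|-|X_R|\bigr)\le1,\tag{3}$$
with strict inequality if two of the sets overlap. Runs of length at least $2$ contribute nonnegative terms.

**Lemma 2.** *Let $A$ and $B$ be adjacent blocked runs of $z$, each of length at least $2$. Let $x$ be obtained from $z$ by exchanging the two letters at their border. Suppose that $|X_R|\le|R|$ for all $R\ne A,B$ in both walls $z-A$ and $z-B$. Then each of these walls has a run $R\neq A,B$ with $X_R=\{x\}$.*

*Proof.* Let $A=a^{\mu_a}$ precede $B=b^{\mu_b}$. Some codeword $c'$ contains $x$ with one letter deleted. It is not an exchanged letter, since deleting one of those leaves a wall.

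Suppose the letter lies in a run $R\ne A,B$. Then $x\in X_R$ in both walls. The inserted letter of $x$ is strictly inside $B$ or strictly inside $A$, so $X_R=\{x\}$ by Lemma 1.

Otherwise, by symmetry, the deleted letter is a $b$. Work in the wall $z-B$, and let $h$ be the rank of the letters of $B$. The $b$'s of $c'$ have ranks $h-1$, then $h$ repeated $\mu_b-2$ times, and one further rank $p$. Since $c'$ contains neither wall, $p\notin\{h-1,h\}$. By Lemma 1, $X_B=\{h-1,p\}$.

Deleting the last $a$ from the completion of rank $p$ gives the same word as deleting it from $c'$. Thus $p\in X_A$, and $|X_A\cup X_B|\le3$. If $\mu_a=2$, a two-element $X_A$ includes $h-1$, so $X_A\subseteq X_B$. In all cases $|X_A\cup X_B|\le\mu_a$. At most $n-\mu_b$ completions are then covered, contradicting Lemma 1. ∎

**Theorem 3.** *For no $\mu$ does $\mathcal M(\mu)$ contain a nontrivial perfect code of radius $1$.*

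*Proof.* Recall that $n-\mu_{\max}\ge3$. We distinguish four cases.

**Case I: at least two symbols have multiplicity $1$.** By (U), deleting two such symbols is injective on $C$. Hence $|C|\le|\mathcal M(\mu)|/(n(n-1))$. By (2), spheres have size at most $2+n(n-2)<n(n-1)$, so they cannot cover the space.

**Case II: exactly one symbol $g$ has multiplicity $1$.** Here $q\ge3$. A sorted word $s=B_1\cdots B_{q-1}$ on the other symbols has $q-1$ runs and $n\ge2q-1$ completions. It is not a wall, so some codeword $c$ contains it. After reversal, we may assume that at least two letters precede $g$ in $c$. Then $z:=gs$ is not a codeword, and its only free run is $G:=g$. In each wall $z-B_i$ with $i\ge2$ we have $X_G=\{z\}$.

If $q\ge5$, apply Lemma 2 to $B_2,B_3$ and to $B_3,B_4$. The wall $z-B_3$ then has two runs of length at least $2$ with one-element sets, contradicting (3).

If $q=4$, apply Lemma 2 to $B_2,B_3$. In the wall $z-B_2$ it gives $X_{B_1}=\{x\}$. The ranks $0,1,2$ and the last rank must therefore all lie in $X_{B_2}\cup X_{B_3}$. But Lemma 1 allows $X_{B_3}$ to include only one of these four ranks.

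If $q=3$, the walls $z-B_2$ and $z-B_1$ give $|B_1|+2\le5$ and $|B_2|+2\le6$. Rename the symbols other than $g$ as $0$ and $1$, with multiplicities $m\ge k$. Five possibilities remain.

| $(m,k)$ | Size of $\mathcal M(\mu)$ | Bound (2) | Words of length $n-2$ |
|---|---|---|---|
| $(2,2)$ | 30 | 13 | 001, 110 |
| $(3,2)$ | 60 | 18 | 1000, 0001, 0110 |
| $(4,2)$ | 105 | 23 | 10000, 00010, 00001, 01100 |
| $(3,3)$ | 140 | 25 | 11000, 01100, 00110, 00011, 10101 |
| $(4,3)$ | 280 | 32 | 110000, 011000, 001100, 000110, 000011, 100001, 101010, 010101 |

Inspecting the ranks of the $1$'s shows that every multipermutation contains a word listed in its row. By (U), $|C|$ is at most the number of listed words. The spheres thus cover at most $26$, $54$, $92$, $125$, and $256$ words respectively, which is too few.

**Case III: $q\ge3$ and all multiplicities are at least $2$.** We first show that every sorted word is a codeword. Suppose $z$ is not, and let $A$ be a blocked run. If two runs were free, their sets in $z-A$ would overlap and one would equal $\{z\}$, contradicting (3). So there is one free run $G$.

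If two blocked runs were adjacent, one of them would not be adjacent to $G$. By Lemma 2, its wall would have two positive terms in (3). Therefore $q=3$, and *every sorted word outside $C$ has only its middle run free*.

Write $z=AGB$, with symbols $a,g,b$. By (3), $\mu_g+\mu_a\le5$ and $\mu_g+\mu_b\le5$. We may assume $\mu_g=2$. Otherwise $\mu_a=\mu_b=2$, so one of $GAB$ and $GBA$ is outside $C$ and can replace $z$.

The codeword $c$ nearest to $z$ is $AgB$ with another $g$ inserted. Since $A$ and $B$ are blocked, at least two letters separate the two $g$'s. By symmetry, assume the inserted one is on the left. As $\mu_a\le3$, the word $c$ contains $ga^{\mu_a-1}B$.

The sorted word $GAB\neq c$ shares $AB$ with $c$, so it is not a codeword. Its middle run is therefore free, and some codeword contains $gga^{\mu_a-1}B$. By (U) that codeword is $c$. This is impossible, since no $a$ follows the second $g$ of $c$.

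Thus all sorted words are codewords, which forces all multiplicities to be at least $3$. Let $a$ have the least multiplicity, and let $s$ be a sorted word on the other symbols. The only codeword containing $sa^{\mu_a-2}$ is $sa^{\mu_a}$. Hence $asa^{\mu_a-2}$ is a wall whose first run has a one-element set. If $R$ is its last run, Lemma 1 gives
$$(q-1)\mu_a+1\le1+2(q-1)+|X_R|.$$
This forces $\mu_a=3$ and $|X_R|=2$. But then $c_R=a^3s$, so $|X_R|=1$.

**Case IV: $q=2$.** Let $0$ and $1$ have multiplicities $m\ge k\ge3$. Let $c$ and $\bar c$ be the codewords nearest to $0^m1^k$ and $1^k0^m$. They are distinct, as these two words are at distance $k$. Ranks refer to the $1$'s, and the runs of a three-run wall are called $L,Z,R$ from left to right.

*Suppose $k\ge4$.* The words $0^m1^{k-1}$ and $0^{m-1}1^k$ have two runs and at least five completions, so they are not walls. Thus $c$ contains both, and $c$ is $0^m1^k$ or $0^{m-1}101^{k-1}$. Likewise $\bar c$ is the reverse of one of these words.

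If $k=4$, the codeword nearest to $110^m11$ contains $10^m11$, $110^m1$, or $110^{m-1}11$. In each case it contains $0^m11$ or $110^m$, so it is $c$ or $\bar c$. But neither contains any of the three words.

If $k\ge5$, then $10^m1^{k-2}$ is a wall with $c_L=c$. Lemma 1 forces $m=k=5$, with three disjoint sets of size two. Here $X_L=\{4,5\}$ and $X_Z$ consists of consecutive ranks, so $X_R$ is $\{0,1\}$, $\{0,3\}$, or $\{2,3\}$. Hence some codeword has ranks
$$(0,0,1,5,5),\quad(0,0,3,5,5),\quad\text{or}\quad(0,2,3,5,5).$$
By reversal, some codeword has ranks
$$(0,0,4,5,5),\quad(0,0,2,5,5),\quad\text{or}\quad(0,0,2,3,5).$$
These two codewords are distinct and share three ranks, counted with multiplicity. This contradicts (U).

*Suppose $k=3$ and $m\ge4$.* By (U), distinct codewords share no rank. Neither $0^m11$ nor $110^m$ is a wall, so $c$ and $\bar c$ have ranks $(p,m,m)$ and $(0,0,p')$. Then $10^m1$ is a wall with $X_L=\{p,m\}$ and $X_R=\{0,p'\}$, and $X_Z$ must be nonempty.

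The codeword $c_Z$ contains $10^{m-1}1$, so it has rank $0$ or rank $m$. By symmetry assume $c_Z=c$. Then $p=1$ and $m\in X_Z$, so $X_Z\subseteq\{m-1,m\}$. Covering all completions requires $m=4$ and $p'=2$, that is, $c=0100011$ and $\bar c=1100100$.

The word $0001110$ lies in neither sphere. A third codeword can only use rank $3$, so it must be $0001110$ itself. It shares $00011$ with $c$, contradicting (U).

*Suppose $m=k=3$.* Words with the same first letter share $0111$ or $1000$, so $C=\{c,\bar c\}$. The candidates for $c$ are
$$000111,\quad 100011,\quad 001110,\quad 001011,\quad 010011,\quad 001101,$$
with sphere sizes $6,8,8,9,10,10$. The candidates for $\bar c$ are their reverses. Covering $20$ words requires $c\in\{010011,001101\}$ and $\bar c\in\{110010,101100\}$. The four pairs share $1001$, $0100$, $1101$, and $0110$ respectively, contradicting (U). ∎

## IV. Interleaved Words and a Bound on Length

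We now turn to arbitrary radii. A word with few runs has few subsequences, so by (U) few codewords lie near it. In this section we exploit this by counting only words that are close to a sorted word.

**Lemma 4.** *Let $C\subseteq\mathcal M(\mu)$ have minimum distance $d$ and covering radius at most $\rho$. For every integer $k$ with $\rho<k<d$,*
$$\left(\frac n{2k}\right)^{k-\rho}\le 32^k\binom{q+3\rho}{\rho}.$$

*Proof.* Take a sorted multipermutation ending in a most frequent symbol, and write it as $Juv$. Here $|J|=k$, and $u$ consists of the remaining copies, if any, of the last symbol of $J$. Thus $v$ shares no symbol with $Ju$.

Put $V:=|v|$. Since $k<d\le n-\mu_{\max}$, we have $V\ge\mu_{\max}$. Also $V+k=n-|u|\ge n-\mu_{\max}$. Hence $V+k\ge n/2$.

Consider the $\binom{V+k}k$ words $x$ consisting of $u$ followed by an interleaving of $J$ and $v$. For each $x$, fix a codeword $c$ and an order-preserving matching of $n-\rho$ letters of $x$ to equal letters of $c$. At least $k-\rho$ letters of $J$ are matched. Call the last $k-\rho$ of these *hidden*.

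Let $x'$ be $x$ without its hidden letters, and let $y$ be $x'$ without its $\rho$ unmatched letters. Then $y$ has length $n-k$ and is contained in $c$. We describe $x$ by the following data.

1. *Which letters of $J$ are hidden.* There are at most $2^k$ choices.
2. *The word $x'$.* There are then $\binom{V+\rho}\rho$ choices.
3. *The word $y$.* Since $x'$ has at most $q+2\rho$ runs, there are at most $\binom{q+3\rho}\rho$ choices. By (U), $y$ determines $c$.
4. *The partners in $c$ of the hidden letters.* Exactly $k+|u|$ letters of $c$ have symbols occurring in $Ju$. At least $|u|-\rho$ of them are matched to $u$ and precede all the partners. So the partners lie among the last $k+\rho$ such letters, giving at most $4^k$ choices.
5. *For each hidden letter, the number of unmatched letters with symbols from $v$ that precede it in $x$, and the same number for its partner in $c$.* These form two nondecreasing sequences of length $k-\rho$ with values in $\{0,\dots,\rho\}$. There are at most $\binom k\rho^2\le4^k$ choices.

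A hidden letter and its partner are preceded by equally many matched letters with symbols from $v$. Items 3–5 therefore determine how many letters of $v$ precede each hidden letter. Together with items 1 and 2, they determine $x$. It follows that
$$\binom{V+k}k\le32^k\binom{V+\rho}\rho\binom{q+3\rho}\rho .$$
Finally,
$$\binom{V+k}{k}\Big/\binom{V+\rho}{\rho}=\prod_{i=\rho+1}^k\frac{V+i}i\ge\left(\frac n{2k}\right)^{k-\rho}.\qquad∎$$

**Proposition 5.** *A nontrivial perfect code of radius $t$ satisfies $n<2^{14}(q+3t)$.*

*Proof.* Apply Lemma 4 with $\rho=t$ and $k=2t$. Since $\binom{q+3t}t\le(e(q+3t)/t)^t$, taking $t$th roots gives $n\le4096\,e\,(q+3t)$. ∎

Thus, in a perfect code, either the number of symbols or the radius is proportional to the length. The next two sections treat these alternatives.

## V. Multisets with Many Rare Symbols

In this section the multipermutations resemble permutations. We first bound the radius by the Singleton comparison used in [8], [9]. We then sharpen the comparison by restricting it to typical words, in the manner of Levenshtein's bound for deletion codes [11].

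**Lemma 6.** *Fix an integer $\kappa\ge2$, and call a symbol rare if its multiplicity is at most $\kappa$. Suppose that at least $n/\kappa$ symbols are rare and that $n$ is sufficiently large in terms of $\kappa$. Then there is no nontrivial perfect code of radius $t$ with $2\le t\le n/(2\kappa)$.*

*Proof.* Suppose $C$ is such a code. Let $A$ be a set of $2t$ rare symbols, and put $\pi_A:=\prod_{a\in A}\mu_a$. Let $W_A$ be the set of words obtained from multipermutations by deleting one copy of each symbol in $A$. Then
$$|W_A|=|\mathcal M(\mu)|\,\frac{\pi_A}{(n)_{2t}},$$
and each word of $W_A$ lies in at most one codeword. Define
$$\beta:=\binom nt\frac{(n)_t}{(n)_{2t}}=\frac1{t!}\prod_{i=0}^{t-1}\frac{n-i}{n-t-i}\le\frac{2^t}{t!}.$$
Since $|C|\le|W_A|$ and the spheres cover the space, (1) gives $1\le\kappa^{2t}\beta$. Hence $t\le2e\kappa^2$. With $t$ bounded and at least $2$, we obtain
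$$\beta\le\tfrac12+O_\kappa(1/n).\tag{4}$$

Call a codeword *$A$-separated* if no two adjacent letters both have symbols in $A$. In such a word, the letters with symbols in $A$ occupy different gaps among the other letters. It therefore contains $\pi_A$ distinct words of $W_A$. So there are at most $|\mathcal M(\mu)|/(n)_{2t}$ such codewords, and their spheres cover at most a fraction $\beta$ of the space.

Now choose $x\in\mathcal M(\mu)$ and $A$ uniformly and independently, and let $c$ be the codeword nearest to $x$. The expected number of adjacent pairs of equal rare letters in $x$ is
$$\frac1n\sum_{a\text{ rare}}\mu_a(\mu_a-1)\le\kappa .$$
A translocation creates at most three new adjacent pairs, so the corresponding expectation for $c$ is at most $\kappa+3t$.

A given rare symbol lies in $A$ with probability at most $2t\kappa/n$. Two given distinct symbols both lie in $A$ with probability at most $(2t\kappa/n)^2$. Thus $c$ fails to be $A$-separated with probability at most
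$$(\kappa+3t)\frac{2t\kappa}n+n\left(\frac{2t\kappa}n\right)^2=O_\kappa(1/n).$$
Hence $\beta\ge1-O_\kappa(1/n)$, which contradicts (4) for large $n$. ∎

## VI. Periodic Words and Codes of Large Distance

It remains to treat radii proportional to $n$, up to half the largest possible distance. We construct a family of test words of which every sphere contains only a tiny fraction. The minimum distance will nevertheless force one sphere to contain a larger fraction.

The test words are built from the periodic words of Bukh and Ma [12]. We control these by a Johnson-type argument, as in [13], [14]. Sharper list-decoding properties of such words were proved by Guruswami, Haeupler, and Shahrasbi [15]. We need only the following form of the Cauchy–Schwarz inequality, for subsets $D_1,\dots,D_L$ of a set of size at most $s$:
$$\Bigl(\sum_i|D_i|\Bigr)^2\le s\sum_{i,j}|D_i\cap D_j|.\tag{5}$$

We also need a standard entropy estimate related to Han's inequality [16]. A *line* in $[P]^M$ is a set of $P$ tuples that agree outside one coordinate.

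**Lemma 7.** *If $[P]^M$ is colored so that each line has at most $L$ colors, then some color is taken by at least a fraction $L^{-M}$ of the tuples.*

*Proof.* Let $Y=(Y_1,\dots,Y_M)$ be uniform, and let $\chi$ be its color. The chain rule and the independence of the coordinates give
$$H(\chi)=\sum_iI(\chi;Y_i\mid Y_1,\dots,Y_{i-1})\le\sum_iI\bigl(\chi;Y_i\mid (Y_j)_{j\ne i}\bigr)\le M\log_2 L .$$
Some color has probability at least $2^{-H(\chi)}$. ∎

**Proposition 8.** *Fix a positive integer $K$ and let $\eta:=1/(64K^2)$. If $n$ is sufficiently large in terms of $K$, then every code $C\subseteq\mathcal M(\mu)$ of minimum distance $d\ge n/K$ has covering radius greater than $(\frac12+\eta)d$.*

*Proof.* Suppose that the spheres of radius $\rho:=\lfloor(\frac12+\eta)d\rfloor$ about the codewords cover the space. Define the constants
$$M:=1/\eta,\qquad Q:=18M^2,\qquad P:=2QM^{M+5}.$$
Also put $b:=\eta n$, $p:=\mu_{\max}/n$, and $\theta:=\max(p,1/8)$.

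Since $d\le(1-p)n$, we have $1-p\ge1/K$. It follows that
$$\frac{1+p}2-\sqrt\theta\ge8\eta .$$
Indeed, for $p\ge1/8$ the left side is $(1-\sqrt p)^2/2\ge(1-p)^2/8$, and for $p<1/8$ it exceeds $1/8$. As $\rho\le(1-p)n/2+\eta n$, we conclude that
$$x\in S(c,\rho)\quad\Longrightarrow\quad\ell(x,c)\ge(\sqrt\theta+7\eta)n.\tag{6}$$

*Step 1: the test words.* Begin with each symbol in its own class, and merge two classes whenever their total multiplicity is at most $\theta n$. At the end, at most one class has multiplicity at most $\theta n/2$. We therefore have $h\le17$ classes, with multiplicities $\nu_1,\dots,\nu_h\le\theta n$. Write $\bar x$ for the word obtained from $x$ by replacing each symbol by its class. Clearly $\ell(x,c)\le\ell(\bar x,\bar c)$.

Let $f_i:=\lfloor\nu_i/(MQ^P)\rfloor$. For $j\in[P]$ define
$$u_j:=\Bigl(1^{f_1Q^{P-j}}\,2^{f_2Q^{P-j}}\cdots h^{f_hQ^{P-j}}\Bigr)^{Q^j}.$$
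These words are rearrangements of one another, of length at most $b$. Any $M$ of them use all but at most $17MQ^P$ of the available letters. Let $\tau$ be a fixed arrangement of the rest. For large $n$ we have $|\tau|\le\eta n$.

For $\mathbf j\in[P]^M$, let $x(\mathbf j)\in\mathcal M(\mu)$ be the word with
$$\overline{x(\mathbf j)}=u_{j_1}u_{j_2}\cdots u_{j_M}\tau$$
in which the symbols of each class appear in nondecreasing order. Changing $j_i$ changes only the $i$th block of $x(\mathbf j)$. Color $\mathbf j$ by a codeword within distance $\rho$ of $x(\mathbf j)$.

*Step 2: each line has at most $M$ colors.* Deleting the varying block from the words of a line leaves a single word $y$, of length at least $n-b$. Suppose the line has $L$ colors. The $i$th of these codewords contains $y$ with a set $D_i$ of at most $\rho$ letters deleted. Enlarge $D_i$ to have exactly $\rho$ elements.

For $i\neq j$, the minimum distance gives $|D_i\cup D_j|\ge d-b$. Therefore
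$$|D_i\cap D_j|\le2\rho-d+b\le3\eta n .$$
By (5), $\rho^2/n^2\le1/L+3\eta$. For large $n$ we also have $\rho\ge d/3$, so $\rho^2/n^2\ge1/(9K^2)>4\eta$. Hence $L\le M$. By Lemma 7, some color is taken by at least a fraction $M^{-M}$ of the tuples.

*Step 3: a word resembles few of the $u_j$.* Let $j<l$. Split a common subsequence of $u_j$ and $u_l$ according to the runs of $u_j$ and the periods of $u_l$. This gives at most $17Q^j+Q^l$ constant pieces, each of length at most $\theta b/Q^l$. Thus
$$\ell(u_j,u_l)\le(\theta+17/Q)\,b .$$

Put $\gamma:=\sqrt\theta+\eta\le1$. We claim that for any word $v$, fewer than $Q$ indices $j$ satisfy
$$\ell(u_j,v)>\gamma\,\frac{|v|+b}2 .\tag{7}$$
Otherwise there are $Q$ sets of positions of $v$, each of size greater than $\gamma\sqrt{|v|b}$ and at most $b$. Their pairwise intersections have size at most $(\theta+17/Q)b$. Then (5) gives $\gamma^2<\theta+18/Q=\theta+\eta^2$, which is false.

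*Step 4: each color is rare.* Fix a codeword $c$. Cut $\bar c$ into at most $M^2$ segments of length at most $s:=\lceil\eta^2n\rceil$, and call a union of consecutive segments a *window*. There are at most $M^4$ windows. Call $j$ *exceptional* if (7) holds for some window $v$. By Step 3, at most $QM^4$ indices are exceptional.

Suppose no coordinate of $\mathbf j$ is exceptional. A common subsequence matches the $M$ blocks of $\overline{x(\mathbf j)}$ into disjoint substrings of $\bar c$. Each substring lies in a window at most $2s$ letters longer. For large $n$ we have $Ms\le2\eta n$, so
$$\ell(x(\mathbf j),c)\le\gamma\,\frac{n+2Ms+Mb}2+|\tau|\le(\sqrt\theta+4\eta)n .$$
By (6), $\mathbf j$ does not have color $c$.

The fraction of tuples of color $c$ is therefore at most $QM^5/P=M^{-M}/2$. This holds for every $c$, contradicting Step 2. ∎

## VII. Perfect Codes and Covering Radius Bounds

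In this section we combine the three ranges. The constant in the first theorem is independent of the number of symbols, their multiplicities, and the radius.

**Theorem 9.** *There is an absolute constant $n_0$ such that $\mathcal M(\mu)$ contains no nontrivial perfect code when $n\ge n_0$. Consequently there are at most finitely many nontrivial perfect multipermutation codes in the Ulam metric, and each has radius at least $2$.*

*Proof.* Let $C$ be a nontrivial perfect code of radius $t$. By Theorem 3, $t\ge2$.

Suppose $t\ge2^{-17}n$. Then $d>2^{-16}n$, while the covering radius is at most $t<d/2$. Proposition 8 with $K=2^{16}$ bounds $n$.

Suppose instead that $t<2^{-17}n$. Proposition 5 gives $q>2^{-15}n$. Fewer than $2^{-16}n$ symbols have multiplicity greater than $2^{16}$, so at least $2^{-16}n$ symbols have multiplicity at most $2^{16}$. Lemma 6 with $\kappa=2^{16}$ bounds $n$.

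Finally, for each $n$ there are finitely many tuples $\mu$ and finitely many codes. ∎

When the number of symbols is fixed, we can also say how far a long code must be from perfect.

**Theorem 10.** *Let $C\subseteq\mathcal M(\mu)$ have at least two codewords.*

1. *If its minimum distance is at least $d\ge2$ and $n>2d\cdot32^d\binom{q+3d}d$, then its covering radius is at least $d-1$.*
2. *If its minimum distance is $d\ge3$ and $n$ is sufficiently large in terms of $q$ alone, then its covering radius exceeds $(\frac12+2^{-56})d$.*

*Proof.* For statement 1, a covering radius of at most $d-2$ would contradict Lemma 4 with $\rho=d-2$ and $k=d-1$.

For statement 2, we may assume that the covering radius is at most $\rho:=\lfloor3d/5\rfloor$. If $d\le\max(q,9)$, then statement 1 gives a contradiction for large $n$, since $d-1>3d/5$.

Otherwise put $k:=d-1$, so that $q\le k$ and $\rho\le2k/3$. Then $\binom{q+3\rho}\rho\le2^{3k}$ and $k-\rho\ge k/3$. Lemma 4 yields $n\le2^{25}k$. Now apply Proposition 8 with $K=2^{25}$. ∎

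**Remark.** Statement 1 is best possible. A code of maximal size among those with distance at least $d$ has covering radius at most $d-1$, since otherwise a word could be added. Under the hypotheses of statement 1, every such code therefore has covering radius exactly $d-1$.

**Remark.** A code of minimum distance $d$ is *quasi-perfect* if its covering radius is $\lceil d/2\rceil$. For each fixed $q$, there are only finitely many quasi-perfect codes with $d\ge4$. Statement 2 handles $d\ge2^{55}$, and statement 1 handles the remaining distances.

## VIII. Conclusion

We have shown that at most finitely many nontrivial perfect multipermutation codes exist in the Ulam metric, over all multisets and radii, and that none has radius one. For a fixed number of symbols, we also obtained lower bounds on the covering radius of long codes, sharp when the minimum distance is fixed.

The classification is not complete for radius at least $2$. The constant $n_0$ is effective, but the value coming from Proposition 8 is far beyond any computer search. We conjecture that no nontrivial perfect code exists at any length. Extending the local analysis of Section III to larger radii is one possible route to a proof.
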